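\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}[thm]{Main theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Absorb}{\mathsf{Absorb}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Contract}{\mathsf{Contract}}
\newcommand{\Shrink}{\mathsf{Shrink}}
\newcommand{\Sort}{\mathsf{Sort}}
\newcommand{\smplx}{\lambda_{\mathrm{smplx}}}

\title{A Blow-up Algorithm of Linear Depth for Sum-of-Products Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to study the real log canonical threshold of a polynomial is to blow up coordinate subspaces until, in every chart, one term divides all the others. Several algorithms are known to reach this state. This paper determines how many successive blow-ups are needed, up to a factor depending only on the number of variables.

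The main theorem has two parts. The first is an algorithm. For every $d$ and $D$ it constructs a single blow-up tree, with centers of codimension two and depth at most $C_dD$, that works for all polynomials in $d$ variables of degree at most $D$ in each variable, whatever their number of terms. The second says that this is optimal: the worst-case depth lies between $D$ and $C_dD$ for every $d\ge2$.

It follows that the optimal length of Hironaka's polyhedra game with unrestricted centers is linear in the degree in every fixed dimension. In comparison, treating the terms one pair at a time can take depth of order $D^{d-1}$. The charts of the tree also give the simplex upper bound of the threshold.
\end{abstract}

\tableofcontents

\section{Introduction}

Hirose \cite{Hi} asked whether a specific blow-up algorithm succeeds on a specific polynomial. He gave an algorithm that halts on sum-of-products polynomials, that is, polynomials whose nonzero coefficients are all $1$. This paper answers the quantitative question behind that result: how long must the best such algorithm run? This section recalls the setting and then compares the answer with previous studies.

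\subsection{Bayesian learning theory and blow-up}

\subsubsection{zeta function and real log canonical threshold}

Let $f\ge0$ be a polynomial on $\RR^d$, let $s\in\RR^d_{>0}$, and let $W$ be a large cube around the origin. If $-\lambda$ is the largest pole of
\[
\int_W f(w)^z\prod_{i=1}^d|w_i|^{s_i-1}\,dw ,
\]
then $\lambda$ is the \textbf{real log canonical threshold}. When $f$ is equivalent to the mean error function of a statistical model, $\lambda/n$ is the leading term of the mean Bayesian generalization error for $n$ samples \cite{Wa}. The poles can be read off wherever $f$ is a monomial times a nonvanishing function, and blow-ups serve to bring $f$ into this form.

\subsubsection{blow-up tree and local normal crossing}

Let $T\subset\{1,\dots,d\}$ with $|T|\ge2$. The blow-up with center $\{w_t=0\ (t\in T)\}$ has one chart for each $i\in T$. In the $w_i$-chart, $w_t$ is replaced by $w_iw_t$ for $t\in T\setminus\{i\}$. So the exponent $x_i$ of a monomial $w^x$ is replaced by $\sum_{t\in T}x_t$. Once the Jacobian is included, $s$ changes by the same rule.

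Repeating this, with a center chosen separately in each chart, gives a \textbf{blow-up tree}. Its \textbf{depth} is the largest number of blow-ups on a branch. A polynomial is a \textbf{local normal crossing} if one of its monomials divides all the others \cite{Hi}. The values of the nonzero coefficients play no role, so everything below applies equally to sum-of-products polynomials and to general polynomials.

\subsection{previous studies}

\subsubsection{halting and length of blow-up algorithms}

Finding a finite tree with a local normal crossing at every leaf is a version of Hironaka's polyhedra game. Spivakovsky \cite{Sp} solved the original game, which restricts the allowed centers. The version with unrestricted centers, studied here, is the one needed to compute integrals \cite{BW,GS,Hi}. It can be won with centers of codimension two; see De Concini and Procesi \cite{DP}, Goward \cite{Go}, Zeillinger \cite{Ze} and Hirose \cite{Hi}. Another proof of halting is in \cite{MN}.

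These results concern finiteness. On the quantitative side, Gaube and Schober \cite{GS} compare four algorithms for a single binomial. For the much harder problem of resolving arbitrary ideals, \cite{BGMW} gives bounds whose level in the Grzegorczyk hierarchy rises with the dimension. B\'erczi, Fan and Zeng \cite{BFZ} pose the problem of winning in the fewest moves and study it by reinforcement learning.

\subsubsection{novelty and utility of this study}

This paper proves that the optimal depth is linear in the degree, for any number of terms. To my knowledge, no such bound was known for any $d\ge3$.

The difficulty is that while one pair of terms is being compared, the exponents of the other terms grow (Section \ref{sec:compare}). A linear bound requires controlling all undecided differences of exponents at once, on every branch. This is a worst-case relative of strong convergence for multidimensional continued fractions. Numerical evidence indicates that the classical continued fraction algorithms lack that property in high dimension, even for typical inputs \cite{BST}.

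Some ingredients have earlier sources. Index ratios and their monotonicity are used for two variables in \cite{Hi}. Ferguson and Forcade \cite{FF} obtain a contracting Euclidean algorithm by induction on the dimension, but they use steps of both signs and follow a known point. The simulation in Algorithm \ref{alg:merge} is the north-west corner rule for transportation problems, and is close to Rauzy induction \cite{Ra}. The proofs below do not rely on any of these works.

\section{Proposed algorithm and main theorem}

We first fix notation. All centers in the algorithm have codimension two. The $w_i$-chart of the blow-up of $\{w_i=w_j=0\}$ replaces $x_i$ by $x_i+x_j$. We call this the \textbf{move} $i\leftarrow j$, and $j$ its \textbf{source}. A \textbf{run} is a maximal sequence of consecutive moves with the same source. For $d=2$, a run is one division in Euclid's algorithm.

The root of the tree under discussion is $o$, and $u\le v$ means that $v$ is $u$ or a descendant of $u$. A \textbf{vector} $x$ assigns a point $x(v)\in\RR^d$ to each node $v$, in accordance with the moves. It is determined by its value at any one node. A \textbf{gauge} is a vector with positive entries at the root. The gauge $\one$ has the value $(1,\dots,1)$ there. We omit $v$ when it is the current node. The norm $|\cdot|$ is the maximum norm, and logarithms have base $2$.

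\begin{dfn}[widths]
Fix a gauge $s$. Let $J(x,v)$ be the smallest closed interval containing the \textbf{index ratios} $x_i(v)/s_i(v)$, and let $\theta(x,v)$ be its length. Put
\begin{align*}
U(x,v)&=\theta(x,v)\max_i s_i(v), & L(x,v)&=\theta(x,v)\min_i s_i(v),\\
\omega(x,v)&=\min_{t\in\RR}|x(v)-ts(v)|, & \rho(s,v)&=\max_i s_i(v)/\min_i s_i(v).
\end{align*}
\end{dfn}

If an integer vector has entries of both signs and $L<1$, then its entry at the smallest $s_i$ is zero. The aim is therefore to make $L$ smaller by a factor $M$ in $O(M)$ moves, for all vectors at once, while $U$ stays bounded. One variable can then be discarded.

This is done by $\Shrink$ (Algorithm \ref{alg:shrink}), which has three subroutines. They mark their leaves \textbf{open} or \textbf{closed}. Whenever one of these subroutines is called, the work continues at its open leaves only. They call $\Shrink$ only for fewer than $d$ variables. Throughout, $M\ge1$ and $0<\eta\le1/2$.

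\begin{alg}[\textbf{absorption}, $\Absorb(Y,s,M)$]\label{alg:absorb}
Let $Y$ be a nonempty proper subset of $\{1,\dots,d\}$ with complement $P$. Let $s$ be a gauge with $\max_Ys_i\le\min_Ps_j$. Put $\pi(j)=j$ for $j\in P$.

The algorithm works in passes. For $j\in P$ and $y\in Y$, to \textbf{try} $j\leftarrow y$ means to blow up $\{w_j=w_y=0\}$. In the chart $j\leftarrow y$ the pass continues. In the chart $y\leftarrow j$ the pass ends, $y$ is transferred from $Y$ to $P$, and we put $\pi(y)=\pi(j)$. If $Y$ is then empty, the node is an open leaf. Otherwise a new pass begins.

Let $A$ denote the current value of $\sum_{i\in Y}s_i$. A pass has three steps.
\begin{enumerate}
\item Let $y\in Y$ have the largest $s_y$. While some $j\in P$ has $s_j<4A$, try $j\leftarrow y$. Then fix $c_j=s_j/A$ for $j\in P$, and $M'=M/\max_jc_j$. If $M'<1$, the node is a closed leaf. Otherwise introduce real numbers $\zeta_i=1$ and $\delta_{ji}=0$ for $i\in Y$, $j\in P$.
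\item Carry out the \textbf{inner tree} $\Shrink(s|_Y,M')$ on the variables in $Y$. After each of its moves $i\leftarrow y$, replace every $\delta_{jy}$ by $\delta_{jy}-\delta_{ji}$, set $\zeta_y=0$, and raise $\zeta_y$ to $1$.

To \textbf{raise} $\zeta_y$ means to increase it continuously while each $\delta_{jy}$ increases $c_j$ times as fast. Whenever some $\delta_{jy}$ reaches $1$, try $j\leftarrow y$ and reset $\delta_{jy}$ to $0$.
\item At each leaf of the inner tree, let $y\in Y$ have the largest $s_y$. Raise $\zeta_y$, if necessary, until $\sum_{i\in Y}\zeta_is_i\ge M'\min_Ys_i$. The node reached is a closed leaf.
\end{enumerate}
\end{alg}

\begin{alg}[\textbf{merging}, $\Merge(p,q,\eta,M)$]\label{alg:merge}
Suppose that $\{1,\dots,d\}$ is partitioned into $k$ nonempty ordered lists. A tree in $k$ variables is \textbf{simulated} on the lists as follows. To simulate the blow-up of $\{\alpha,\beta\}$, start a new empty list. Blow up $\{w_i=w_j=0\}$, where $i,j$ are the first elements of the lists $\alpha,\beta$. In the chart $i\leftarrow j$, transfer $i$ from its list to the end of the new list. In the chart $j\leftarrow i$, transfer $j$. Repeat until one of the two lists is empty, and give its name to the new list. This counts as the move $\alpha\leftarrow\beta$ if $\alpha$ was emptied, and as $\beta\leftarrow\alpha$ otherwise.

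Given $p\ne q$, begin with the list $(p,q)$, with $d-2$ lists of one element, and with $b=(1,\dots,1)\in\RR^{d-1}$. While there are $k\ge2$ lists, perform the following round.
\begin{enumerate}
\item Simulate the tree $\Shrink(b,\rho(b)/\eta)$ in $k$ variables. The gauge $b$ follows the moves of that tree.
\item At each resulting leaf, define a gauge $s$ by $s_i=b_\alpha$ for $i$ in the list $\alpha$. Choose a list $Y$ with the least $b_\alpha$, and run $\Absorb(Y,s,M)$.
\item Append each element $i$ of the chosen list to the list containing $\pi(i)$. Let $b$ consist of the entries of $s$ at the first elements of the remaining $k-1$ lists.
\end{enumerate}
When one list is left, the node is an open leaf.
\end{alg}

\begin{alg}[\textbf{contraction}, $\Contract(\eta,M)$]\label{alg:contract}
Use the gauge $\ell=\one$, and let $g$ be the vector with $g(o)=(1,0,\dots,0)$.
\begin{enumerate}
\item Run $\Merge(1,2,\eta,M)$.
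\item While $L(g)>\eta^{1/3}$, blow up $\{w_p=w_q=0\}$, where $g_p/\ell_p$ is the largest and $g_q/\ell_q$ is the smallest index ratio of $g$.
\item Let $y$ have the least $\ell_y$, and run $\Absorb(\{y\},\ell,M)$.
\item Run $\Merge(y,\pi(y),\eta,M)$.
\end{enumerate}
\end{alg}

The last two algorithms contain constants $\eta_d$ and $\kappa_d$, which are chosen in the proof.

\begin{alg}[\textbf{shrinking}, $\Shrink(s,M)$]\label{alg:shrink}
If $d=1$, do nothing. Otherwise, to \textbf{balance} with parameter $N$ means to run $\Absorb(Y,s,N)$, where $Y$ consists of all indices except one at which $s$ is largest. First balance with parameter $M$. Then, for $n=0,1,\dots,\lfloor\log M\rfloor$, perform \textbf{phase} $n$: run $\Contract(\eta_d,M/2^n)$, and balance with parameter $M/2^n$.
\end{alg}

\begin{alg}[\textbf{sorting blow-up}, $\Sort(D)$]
If $d=1$, do nothing. Otherwise run $\Shrink(\one,4\kappa_dD)$. At every leaf, open or closed, discard one variable at which the gauge is least, and run $\Sort(2\kappa_dD)$ on the other $d-1$ variables.
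\end{alg}

\begin{mthm}[property of the proposed algorithm]\label{main1}
There are constants $\eta_d,\kappa_d,C_d$ such that the following hold for all $d\ge1$ and $D\ge1$.
\begin{enumerate}
\item At every leaf of $\Sort(D)$, the transforms of the monomials of degree at most $D$ in each variable are totally ordered by divisibility. In particular, every nonzero polynomial formed from these monomials is a local normal crossing there.
\item The depth of $\Sort(D)$ is at most $C_dD$.
\item Every branch has at most $C_d(\log 2D)^{d-1}$ runs, and there are at most $2^{C_d(\log2D)^d}$ leaves.
\end{enumerate}
\end{mthm}

For a nonzero polynomial $f$, let $N(f)$ be the least depth of a blow-up tree, with coordinate centers of any codimension, at whose leaves $f$ is a local normal crossing. Let $N_d(D)$ be the maximum of $N(f)$ over all $f$ in $d$ variables of degree at most $D$ in each variable.

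\begin{mthm}[optimal depth]\label{main2}
For all integers $d\ge2$ and $D\ge1$,
\[
D\le N_d(D)\le C_dD .
\]
\end{mthm}

\section{Proof of main theorem}

We treat the algorithms in the order in which they were given. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$. In particular, they do not depend on $\eta$, on $M$ or on the gauge.

\subsection{index ratios and tame trees}

Call $x$ \textbf{mixed} at $v$ if $0\in J(x,v)$. This means that $x(v)$ has an entry $\le0$ and an entry $\ge0$, so it does not depend on the gauge.

\begin{lmm}\label{basic}
\begin{enumerate}
\item[(a)] $\theta,U,L,\omega$ are seminorms in $x$ that vanish on $s$. The last three do not change when $s$ is multiplied by a positive constant.
\item[(b)] $J(x,v)\subset J(x,u)$ for $u\le v$. One move multiplies $U$ and $\omega$ by at most $2$.
\item[(c)] The minimum defining $\omega$ is attained at some $t\in J$. Moreover,
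\[
L\le2\omega\le U=\rho L,\qquad U\le2\max_{t\in J}|x-ts| .
\]
\item[(d)] If $t\in J(x,v)$, then $x-ts$ is mixed at $v$. If $x$ is mixed at $v$, then at every $u\le v$ it is mixed and satisfies $|x_i|\le\theta s_i$ for all $i$.
\end{enumerate}
\end{lmm}

\begin{proof}
Part (a) is immediate. Part (b) holds because $(x_i+x_j)/(s_i+s_j)$ lies between $x_i/s_i$ and $x_j/s_j$, and a move at most doubles the norm. Part (d) follows from (b).

For (c), moving $t$ towards $J$ decreases every $|x_i-ts_i|$. All index ratios are within $\omega/\min s_i$ of the minimizing $t$, so $L\le2\omega$. The midpoint of $J$ gives $2\omega\le U$. Finally, the index ratio at the largest $s_i$ is at distance at least $\theta/2$ from one end of $J$.
\end{proof}

\begin{dfn}
A tree is \textbf{$K$-tame} for the gauge $s$ if
\[
U(x,v)\le K\,U(x,o),\qquad \omega(x,v)\le K\,\omega(x,u)
\]
for all vectors $x$ and all nodes $u\le v$. A node $v$ is \textbf{$(K,M)$-thin} if $L(x,v)\le K\,U(x,o)/M$ for all vectors $x$.
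\end{dfn}

The condition on $\omega$ says that an error introduced at any node is amplified only boundedly, apart from a multiple of $s$. It is what makes the following statement provable by induction.

\begin{thm}\label{shrink}
There are constants $\eta_d$ and $\kappa_d\ge1$ with the following property. For every gauge $s$ and every $M\ge1$, the tree $\Shrink(s,M)$ is $\kappa_d$-tame, has depth at most $\kappa_dM$, and has at most $\kappa_d(\log2M)^{d-1}$ runs on each branch. All its leaves are $(\kappa_d,M)$-thin.
\end{thm}

For $d=1$ all widths are zero and there is nothing to prove. From here to the end of Section \ref{sec:shrink}, let $d\ge2$ and assume Theorem \ref{shrink} for fewer than $d$ variables.

\begin{lmm}[change of gauge]\label{gauge}
Let $s,s'$ be gauges with $\rho(s,o),\rho(s',o)\le r$. If a tree is $K$-tame for $s$, then it is $K'$-tame for $s'$, and its $(K,M)$-thin nodes for $s$ are $(K',M)$-thin for $s'$. Here $K'$ depends only on $K$ and $r$. Also $\rho(s',v)\le r^2\rho(s,v)$ at every node.
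\end{lmm}

\begin{proof}
Scale both gauges so that their entries at the root lie in $[1,r]$. At every node, their entries are then at least $1$, and $s_i/s_i'\in[1/r,r]$. This proves the last claim.

Let primes denote widths for $s'$. Given $x$ and $v$, subtract a multiple of $s'$ to make $x$ mixed at $v$. Then $\theta$ and $\theta'$ differ by a factor of at most $r$, both at $v$ and at $o$. So the inequalities for $U$ and $L$ transfer, with constant $r^4K$.

For $\omega$, write $x=ts'+z$ with $|z(u)|=\omega'(x,u)=:e$. Tameness and Lemma \ref{basic}(c) give $t_1\in J(z,v)$ and $t_2\in J(s',v)$ with
\[
|z(v)-t_1s(v)|\le Ke,\qquad |s'(v)-t_2s(v)|\le Kr .
\]
By Lemma \ref{basic}(b), $|t_1|\le e$ and $t_2\ge1/r$. Therefore $|z(v)-(t_1/t_2)s'(v)|\le K(1+r^2)e$.
\end{proof}

\subsection{absorption}

The next lemma says that absorption turns each variable of $Y$ into an approximate copy of a variable of $P$.

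\begin{lmm}\label{absorb}
The tree $\Absorb(Y,s,M)$ is $O(1)$-tame for $s$, has depth $O(M)$, and has $O((\log2M)^{d-2})$ runs on each branch. Its closed leaves are $(O(1),M)$-thin. At an open leaf $v$ the following hold, where $Y$ and $P$ are the initial sets.
\begin{enumerate}
\item[(i)] $\rho(s,v)\lesssim\max_Ps_j(o)/\min_Ps_j(o)$.
\item[(ii)] If $x$ is mixed at $v$ and $s_{\pi(j)}(o)=s_{\pi(j')}(o)$, then
\[
|x_j(v)-x_{j'}(v)|\le|x_{\pi(j)}(o)-x_{\pi(j')}(o)|+O(m),\qquad m=\theta(x,o)\max_Ys_i(o).
\]
\end{enumerate}
\end{lmm}

\begin{proof}
There are fewer than $d$ passes. Step 1 makes $O(1)$ moves, since $s_y\ge A/d$, and a pass is ended by a single move. By Lemma \ref{basic}(b), it suffices to prove the assertions preceding (i) for Steps 2 and 3 of one pass.

Let the subscript $0$ refer to the end of Step 1, and put $c=\max_jc_j$. Then $c_j\ge4$ and $U_0=c\,\theta_0A_0$. If $M'<1$, then $L_0\le\theta_0A_0\le U_0/M$, so the node is thin. Assume now that $M'\ge1$.

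\medskip\noindent\emph{The invariant.}
Before each inner move, all $\zeta_i$ equal $1$ and all $\delta_{ji}$ lie in $[0,1)$. Indeed, the move leaves $\delta_{jy}$ in $(-1,1)$, and the raising that follows returns it to $[0,1)$ because $c_j\ge4$. Thus $|\delta_{ji}|\le1$ at all times. For a vector $x$ put
\[
Z(x)=\sum_{i\in Y}\zeta_ix_i,\qquad I_j(x)=x_j+\sum_{i\in Y}\delta_{ji}x_i-c_jZ(x)\quad(j\in P).
\]
Then $I_j(x)$ is constant in time. An inner move, with its update of $\delta$ and $\zeta$, changes none of the three terms. Raising changes the last two terms by opposite amounts. A move $j\leftarrow y$, with its reset, transfers $x_y$ from the second term to the first.

Write $Z=Z(s)$. In Step 2 we have $A/2\le Z\le A$, because $s_i\ge s_y$ after the move $i\leftarrow y$. In Step 3 the quotient $Z/A$ increases from $1$, and $\zeta_y\le dZ/A$. Hence
\begin{equation}\label{zeta}
\sum_{i\in Y}\zeta_i\lesssim Z/A,\quad\text{and $Z/A$ is at least half of any of its earlier values.}
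\end{equation}
Since $I_j(s)=0$, we also have, for $j\in P$,
\begin{equation}\label{size}
|s_j-c_jZ|\le A,\qquad A\le\tfrac12c_jZ\le s_j\le\tfrac32c_jZ .
\end{equation}

\noindent\emph{Moves and runs.}
There are $O(M')$ inner moves, each followed by $O(c)$ tries. In Step 3, $\zeta_y$ increases by at most $M'$. This gives $O(cM')=O(M)$ moves. The tries that follow an inner move have the same source as that move. So Steps 2 and 3 have at most one more run than the corresponding branch of the inner tree, which has at most $d-1$ variables.

\medskip\noindent\emph{The widths $U$ and $L$.}
We claim that, for every $x$ and at all times,
\begin{equation}\label{key}
\theta Z\lesssim\theta_0A_0 .
\end{equation}
Let $\theta_Y$ be the value of $\theta$ computed from the indices in $Y$ alone. Tameness of the inner tree gives $\theta_YA\lesssim\theta_0A_0$. In Step 3, thinness of its leaves gives $\theta_YM'\min_Ys_i\lesssim\theta_0A_0$, and $Z\le\max(A,M'\min_Ys_i)$. So $\theta_YZ\lesssim\theta_0A_0$ throughout.

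Subtract a multiple of $s$ from $x$ so that one of its current entries in $Y$ is zero. Then $|x_i|\le\theta_Ys_i$ for $i\in Y$. Therefore $\sum_Y|x_i|$ and $|Z(x)|$ are $O(\theta_0A_0)$. As $x$ is mixed, evaluating $I_j(x)$ at time $0$ gives $|I_j(x)|\le2c_j\theta_0A_0$. Hence $|x_j|\lesssim c_j\theta_0A_0$ for $j\in P$. By \eqref{size}, every index ratio is $O(\theta_0A_0/Z)$. This proves \eqref{key}.

It follows that $U\le\frac32c\,\theta Z\lesssim U_0$. At the end of Step 3,
\[
L\le\theta Z/M'\lesssim c\,\theta_0A_0/M=U_0/M .
\]

\noindent\emph{The width $\omega$.}
Let $u\le v$ be nodes in Steps 2 and 3. Attach these subscripts to $Z$ and $A$ for their values when the node is reached. Write $x=ts+z$ with $|z(u)|=\omega(x,u)=:e$. Then
\[
I_j(x)=I_j(z)=-c_jZ_u(z)+O(e).
\]
By tameness of the inner tree, we may subtract a multiple of $s$ from $x$ so that $|x_i(v)|\lesssim e$ for all $i\in Y$. This does not change $I_j(x)$. Hence
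\[
x_j(v)=c_j\sigma+O(e)\quad(j\in P),\qquad \sigma=Z_v(x)-Z_u(z).
\]
By \eqref{zeta}, $|\sigma|\lesssim eZ_v/A_v$. So $t'=\sigma/Z_v$ satisfies $|t'|A_v\lesssim e$. Using \eqref{size} for the indices in $P$, we obtain $|x(v)-t's(v)|\lesssim e$. This completes the proof of tameness.

\medskip\noindent\emph{Proof of (i).}
We show that each pass preserves the condition $A\lesssim\min_Ps_j$, which holds initially, and multiplies $\max_Ps_j/\min_Ps_j$ by $O(1)$. Under this condition, Step 1 multiplies each $s_j$ by a factor between $1$ and $O(1)$. By \eqref{size}, Steps 2 and 3 multiply each $s_j$ by the common factor $Z/A_0$, up to a factor in $[\frac12,\frac32]$, and keep $A\le s_j$. The index transferred to $P$ receives the entry $s_j+s_y$, which lies between $s_j$ and $O(s_j)$.

\medskip\noindent\emph{Proof of (ii).}
Initially $\theta A\le dm$. By \eqref{key}, the inequality $A\le2Z$ and the monotonicity of $\theta$, we have $\theta A\lesssim m$ in all passes. Since $x$ is mixed,
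\begin{equation}\label{small}
|x_i|\le\theta s_i\lesssim m\quad\text{for every $i$ in the current set $Y$.}
\end{equation}
For $j,j'$ in the current set $P$ with $s_{\pi(j)}(o)=s_{\pi(j')}(o)$, we show that the quantities
\[
\theta\,|s_j-s_{j'}|\qquad\text{and}\qquad (x_j-x_{j'})-\bigl(x_{\pi(j)}(o)-x_{\pi(j')}(o)\bigr)
\]
remain $O(m)$. They vanish initially. By \eqref{small}, Step 1 preserves the bounds. At its end we therefore have $|c_j-c_{j'}|\theta_0A_0\lesssim m$. In Steps 2 and 3, \eqref{size} and \eqref{key} give
\[
\theta|s_j-s_{j'}|\le|c_j-c_{j'}|\theta Z+2\theta A\lesssim m .
\]
By the invariant and \eqref{small}, $x_j-x_{j'}$ changes in these steps by $(c_j-c_{j'})(Z(x)-Z_0(x))+O(m)$. This is $O(m)$, because $|Z(x)|\le\theta Z\lesssim\theta_0A_0$ at all times. Finally, after the move $y\leftarrow j$ that ends the pass, the entries at $y$ exceed those at $j$ by the old $x_y$ and $s_y$. So \eqref{small} extends the bounds to the enlarged set $P$.
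\end{proof}

\subsection{merging}

The following notion collects the properties that must survive concatenation.

\begin{dfn}
Given $M$, a \textbf{$K$-block} is a tree with open and closed leaves that satisfies the following conditions for the gauge $\one$. It is $K$-tame, has depth at most $KM$, and has at most $K(\log2M)^{d-2}$ runs on each branch. Its closed leaves are $(K,M)$-thin, and $\rho\le K$ at its open leaves.
\end{dfn}

We use three facts, in which the constants do not depend on $M$.
\begin{enumerate}
\item[(B1)] A tree of depth $n$ with all leaves open is a $2^n$-block. This follows from Lemma \ref{basic}(b).
\item[(B2)] If $\rho(s,o)\le r$, then $\Absorb(Y,s,M)$ is a $K$-block, with $K$ depending on $d$ and $r$. This follows from Lemmas \ref{absorb} and \ref{gauge}.
\item[(B3)] Attaching $K$-blocks to the open leaves of a $K$-block gives a $K'$-block, with $K'$ depending on $K$. To see this, apply Lemma \ref{gauge} at each open leaf and multiply the constants of the two parts.
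\end{enumerate}

Given a partition into $k$ lists, let $\bar x\in\RR^k$ consist of the entries of $x$ at the first elements. Let $\tau(x)$ be the sum of $|x_i-x_{i'}|$ over all pairs of consecutive elements of a list.

\begin{lmm}\label{simulate}
Simulation does not change $\tau(x)$. A simulated move $\alpha\leftarrow\beta$ acts on $\bar x$ as that move, followed by adding an error to $\bar x_\beta$. In one simulated run, the absolute values of the errors sum to at most $\tau(x)$.
\end{lmm}

\begin{proof}
Each entry of the new list is the sum of the two entries that stood first when it was created. In particular, its first entry is $\bar x_\alpha+\bar x_\beta$. From one entry of the new list to the next, exactly one summand is replaced by its successor in its old list. So the consecutive differences in the new list are exactly those that have disappeared from the old lists, and $\tau(x)$ is unchanged.

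The error in $\bar x_\beta$ is the sum of the consecutive differences lost by the list $\beta$. In a run with source $\beta$, this list gains no elements and loses each difference at most once.
\end{proof}

The errors thus accumulate with the number of runs, which is far smaller than the number of moves. This yields the central estimate.

\begin{prp}\label{merge}
The tree $\Merge(p,q,\eta,M)$ is a $K$-block, with $K$ depending only on $d$ and $\eta$. If $x$ is mixed at an open leaf $v$, then
\[
|x(v)|\le\Lambda\bigl(\eta|x(o)|+|x_p(o)-x_q(o)|\bigr),\qquad\Lambda=C\bigl(\log(2/\eta)\bigr)^C,
\]
where $C\ge1$ depends only on $d$.
\end{prp}

\begin{proof}
At the start of the round with $k$ lists, put
\[
N_k=\rho(b)/\eta,\qquad Q_k=\min_t|\bar x-tb|,\qquad\tau_k=\tau(x).
\]
Define these numbers for $k=1$ in the same way at the leaf $v$. The simulated tree has at most $R_k=\kappa_k(\log2N_k)^{k-1}$ runs on each branch.

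By Lemma \ref{simulate}, the value of $\bar x$ at a leaf of the simulated tree is a sum of values of vectors on that tree. One summand is the transform of the initial $\bar x$. Its initial width $U$ is at most $2\eta N_kQ_k$. By Theorem \ref{shrink} it satisfies $\omega\lesssim Q_k$ and $L\lesssim\eta Q_k$ at the leaf. The other summands are the transforms of the errors. By tameness, an error of size $e$ contributes $O(e)$ to $\omega$, and hence also to $L$. The errors sum to at most $R_k\tau_k$.

Each $x_i$ differs from the first entry of its list by at most $\tau_k$. So, for the gauge $s$ of Step 2,
\[
\omega(x)\lesssim Q_k+R_k\tau_k,\qquad L(x)\lesssim\eta Q_k+R_k\tau_k .
\]
Now apply Lemma \ref{absorb}, in which $m=L(x)$. Two elements of a new list are sent by $\pi$ into the same old list, on which $s$ was constant. Tameness and part (ii) therefore give
\[
Q_{k-1}\lesssim Q_k+R_k\tau_k,\qquad\tau_{k-1}\lesssim\eta Q_k+R_k\tau_k .
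\]
Consequently
\begin{equation}\label{round}
\eta Q_{k-1}+\tau_{k-1}\lesssim R_k(\eta Q_k+\tau_k).
\end{equation}

Next we bound $N_k$. A run of length $n$ multiplies $\max b_\alpha$ by at most $1+n$. With Lemma \ref{absorb}(i), this gives $N_{k-1}\lesssim N_k(1+\kappa_kN_k)^{R_k}$. Hence $\log2N_{k-1}\lesssim(\log2N_k)^d$. Since $N_{d-1}=1/\eta$ and there are $d-2$ rounds, every $\log 2N_k$ and every $R_k$ is at most $O(1)(\log(2/\eta))^{O(1)}$.

In particular, the depths of the simulations and the values of $\rho$ for the gauges passed to $\Absorb$ are bounded in terms of $d$ and $\eta$. By (B1)--(B3), the tree is a block.

At $v$ there is one list and $x$ is mixed, so $|x(v)|\le\tau_1$. Initially $Q_{d-1}\le|x(o)|$ and $\tau_{d-1}=|x_p(o)-x_q(o)|$. Iterating \eqref{round} proves the inequality.
\end{proof}

\subsection{contraction}

Proposition \ref{merge} makes everything small except the contribution of one difference. Steps 2 and 3 of Algorithm \ref{alg:contract} produce a pair of variables whose difference is small, and a second merging then makes everything small.

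\begin{prp}\label{contract}
The tree $\Contract(\eta,M)$ is a $K$-block, with $K$ depending only on $d$ and $\eta$. If $x$ is mixed at an open leaf $v$, then
\[
|x(v)|\lesssim\Lambda^4\eta^{1/3}|x(o)| .
\]
\end{prp}

\begin{proof}
Widths refer to the gauge $\ell$. Put $\varepsilon=\eta^{1/3}$, and assume $|x(o)|\le1$. Write $x=x'+\gamma g$ with $\gamma=x_1(o)-x_2(o)$. Then $|\gamma|\le2$, $|x'(o)|\le1$ and $x_1'(o)=x_2'(o)$.

Let $u$ be an open leaf of Step 1. Apply Proposition \ref{merge} to $x'-t\ell$ for $t\in J(x',u)\subset[-1,1]$, and to $g-t\ell$ for $t\in J(g,u)\subset[0,1]$. With Lemma \ref{basic}(c) we obtain
\begin{equation}\label{plane}
U(x',u)\le4\Lambda\eta,\qquad |g(u)-t\ell(u)|\le2\Lambda\quad(t\in J(g,u)).
\end{equation}

Consider Step 2. For $t$ in the current interval $J(g)$, we have $g_p-t\ell_p\ge0\ge g_q-t\ell_q$. So the move does not increase $|g-t\ell|$. As the intervals are nested, \eqref{plane} gives $U(g)\le4\Lambda$ throughout Step 2.

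Similarly, $g_p\ell_i-g_i\ell_p\ge0\ge g_q\ell_i-g_i\ell_q$ for every $i$. Hence
\[
\Delta=\max_{i,j}|g_i\ell_j-g_j\ell_i|
\]
does not increase. At $u$ it is at most $\theta(g,u)|\ell(u)|^2\le4\Lambda|\ell(u)|$.

At a node where $L(g)>\varepsilon$, we therefore have
\[
\varepsilon\min_i\ell_i<\theta(g)\,(\min_i\ell_i)^2\le\Delta\le4\Lambda|\ell(u)|,\qquad
\rho(\ell)=\frac{U(g)}{L(g)}\le\frac{4\Lambda}{\varepsilon}.
\]
So $|\ell|\le(4\Lambda/\varepsilon)^2|\ell(u)|$ there. Each move increases $\sum_i\ell_i$ by at least $|\ell(u)|/\rho(\ell,u)$. Thus the depth of Step 2 is bounded in terms of $d$ and $\eta$. By Proposition \ref{merge} and (B1)--(B3), the whole tree is a block.

When Step 2 stops, $|\ell|\le2(4\Lambda/\varepsilon)^2|\ell(u)|$. Since $\theta(x')$ has not increased, \eqref{plane} gives
\[
U(x')\le128\Lambda^3\eta/\varepsilon^2=128\Lambda^3\varepsilon .
\]
Together with $U(g)\le4\Lambda$ and $L(g)\le\varepsilon$, this yields
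\[
U(x)\lesssim\Lambda^3,\qquad L(x)\lesssim\Lambda^3\varepsilon .
\]
By Lemma \ref{absorb}, after Step 3 we have $|x|\le U(x)\lesssim\Lambda^3$ and $|x_y-x_{\pi(y)}|\lesssim\Lambda^3\varepsilon$. Proposition \ref{merge}, applied to Step 4, now gives $|x(v)|\lesssim\Lambda^4(\eta+\varepsilon)$.
\end{proof}

\subsection{shrinking}\label{sec:shrink}

\begin{proof}[Proof of Theorem \ref{shrink}]
By Lemma \ref{absorb}, there is a constant $K_0\ge1$, depending only on $d$, such that balancing is $K_0$-tame and ends with $\rho(s)\le K_0$ at its open leaves. As $\Lambda$ is a power of a logarithm, $\Lambda^4\eta^{1/3}\to0$ when $\eta\to0$. So we can choose $\eta_d$ such that the estimate of Proposition \ref{contract} reads
\[
|x(v)|\le|x(o)|/(4K_0^2).
\]

Let a phase begin at $u$ and end at an open leaf $v$. Given $x$, subtract a multiple of $s$ to make it mixed at $v$. Then $|x(u)|\le U(x,u)$. After the contraction, $\omega(x)\le|x|\le U(x,u)/(4K_0^2)$. After the balancing, $\omega(x,v)\le U(x,u)/(4K_0)$. At both $u$ and $v$ we have $U\le2K_0\,\omega$, by Lemma \ref{basic}(c). Hence
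\begin{equation}\label{half}
U(x,v)\le\tfrac12U(x,u),\qquad\omega(x,v)\le\tfrac12\omega(x,u).
\end{equation}

Each phase starts with $\rho(s)\le K_0$. By Proposition \ref{contract} and Lemmas \ref{gauge} and \ref{absorb}, it is $O(1)$-tame for $s$. By \eqref{half}, completed phases increase neither $U$ nor $\omega$. So the whole tree is $O(1)$-tame.

At the start of phase $n$ we have $U\lesssim2^{-n}U(x,o)$. A closed leaf in this phase therefore satisfies
\[
L\lesssim\frac{2^{-n}U(x,o)}{M/2^n}=\frac{U(x,o)}M .
\]
The closed leaves of the initial balancing are thin by Lemma \ref{absorb}. At the open leaves of the last phase, $L\le U\lesssim U(x,o)/M$ by \eqref{half}.

Finally, the depth is $O(M+\sum_nM/2^n)=O(M)$. There are at most $\log2M$ phases, each with $O((\log2M)^{d-2})$ runs on a branch. A sufficiently large $\kappa_d$ completes the induction.
\end{proof}

\subsection{sorting and lower bound}

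\begin{proof}[Proof of Main theorem \ref{main1}]
We show by induction on $d$ that every integer vector $h$ with $|h(o)|\le D$ satisfies $h\ge0$ or $h\le0$ at each leaf of $\Sort(D)$. Applied to differences of exponent vectors, this is the first assertion. The case $d=1$ is trivial.

Let $d\ge2$. For the gauge $s=\one$ we have $U(h,o)\le2D$. Let $v$ be a leaf of $\Shrink(\one,4\kappa_dD)$, and let $y$ be the discarded index. If $h(v)\ge0$ or $h(v)\le0$, this remains so at all descendants. Otherwise $h$ is mixed at $v$, and Theorem \ref{shrink} gives
\[
|h_y(v)|\le L(h,v)\le\tfrac12,\qquad|h(v)|\le U(h,v)\le2\kappa_dD .
\]
So $h_y(v)=0$, and the induction hypothesis applies to the remaining entries.

The tree consists of $d-1$ layers of trees $\Shrink$ with parameters $O(D)$. The bounds on depth and runs thus follow from Theorem \ref{shrink}. The two children of a node are reached by moves with different sources, so a leaf is determined by the sources and lengths of its runs. There are $O(D)$ possibilities for each run, which gives the bound on the number of leaves.
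\end{proof}

\begin{proof}[Proof of Main theorem \ref{main2}]
The upper bound follows from Main theorem \ref{main1}. For the lower bound take $f=w_1^D+w_2$. For each center $T$, follow the $w_i$-chart with $i=\min T$. After $n$ blow-ups, the difference of the two exponent vectors is $(D-k,-1,0,\dots,0)$ for some $k\le n$. Neither term divides the other while $n<D$.
\end{proof}

\section{Application and discussion of main theorem}

\subsection{polyhedra game}

In the polyhedra game with unrestricted centers \cite{MN,BFZ}, a position is a finite nonempty set $S\subset\ZZ^d_{\ge0}$. The first player names a set $T$ of indices, and the second player names $i\in T$. In every point of $S$, the entry $x_i$ is then replaced by $\sum_{t\in T}x_t$. The first player wins when one point is entrywise at most all the others. A strategy for the first player is precisely a blow-up tree, so the main theorems give the following.

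\begin{cor}
Let $d\ge2$. The first player wins from every position $S\subset\{0,\dots,D\}^d$ within $C_dD$ moves, by a strategy that names only pairs and does not depend on $S$. From some such positions, the second player can force $D$ moves.
\end{cor}

\subsection{comparison with the local normal crossing blow-up}\label{sec:compare}

The local normal crossing blow-up of \cite{Hi} takes the terms in their given order. It compares the least term found so far with the next term, by blowing up pairs of variables that have maximal degree in the two coprime parts of this binomial. Its depth is not linear when $d\ge3$.

\begin{prp}
Let $d\ge2$ and let $E\ge2$ be an integer. Put $p_1=(w_1\cdots w_{d-1})^{2E}$ and $p_k=p_1w_k^2/w_{k-1}^{2E}$ for $2\le k\le d$. On the nonnegative sum-of-products polynomial $f=p_1+\dots+p_d$, the local normal crossing blow-up has depth at least $E^{d-1}$. In contrast, $N(f)\le C_d(2E+2)$.
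\end{prp}

\begin{proof}
Let $h^{(k)}$ be half the exponent vector of $p_k/p_1$. Follow the branch on which every move in the comparison of $p_1$ with $p_k$ has source $k$. We claim that this comparison begins with
\[
h^{(k)}=(-E^{k-1},\dots,-E,1,0,\dots,0).
\]
This holds for $k=2$. If it holds for $k$, the comparison makes the move $i\leftarrow k$ exactly $E^{k-i}$ times for each $i<k$, after which $p_1$ divides $p_k$. Earlier moves have not changed $h^{(k+1)}$, and these moves bring it to the claimed form.

The $k$-th entry of $h^{(k)}$ is always $1$, so no $p_k$ with $k\ge2$ ever divides $p_1$. Also $p_1$ does not divide $p_d$ before the end of the last comparison. Hence the algorithm does not stop earlier, and the last comparison alone has at least $E^{d-1}$ moves. The bound on $N(f)$ is Main theorem \ref{main2}.
\end{proof}

\subsection{simplex upper bound}

Let $f$ have exponent vectors $a_1,\dots,a_n$. The simplex upper bound of \cite{Hi} is the inequality $\lambda\le\smplx$, where
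\[
\frac1\smplx=\max_{q\ge0,\ q\ne0}\ \frac{\min_j q\cdot a_j}{q\cdot s}.
\]
It is the Newton polyhedron bound, which goes back to Varchenko \cite{Va}. Hirose observed numerically that his algorithm produces a chart attaining it. The standard toric argument confirms this, and applies to $\Sort(D)$ as well.

\begin{prp}
Suppose that $f$ is a local normal crossing at every leaf $v$ of a finite tree with centers of codimension two. Let $w^{k(v)}$ be its least monomial at $v$. Then
\[
\frac1\smplx=\max_v\max_i\frac{k_i(v)}{s_i(v)} .
\]
\end{prp}

\begin{proof}
At each node $v$ there are $b_1,\dots,b_d\in\ZZ^d_{\ge0}$ with $x_i(v)=b_i\cdot x(o)$ for all vectors $x$. A blow-up cuts the cone spanned by the $b_i$ into the two cones of the children. So the cones of the leaves cover $\RR^d_{\ge0}$. On the cone of a leaf, $\min_jq\cdot a_j$ is linear in $q$, with value $k_i(v)$ at $b_i$. Its quotient by $q\cdot s$ is therefore largest at one of the $b_i$.
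\end{proof}

A maximizing $b_i$ is an optimal weight for the weighted blow-up in the sense of \cite{Hi}. By Main theorem \ref{main1}, such a weight is always reached within $C_dD$ ordinary blow-ups.

\section{Conclusions}

For polynomials in $d\ge2$ variables of degree at most $D$ in each variable, this paper has shown the following.
\begin{itemize}
\item One blow-up tree of depth at most $C_dD$ makes all of them local normal crossings (Main theorem \ref{main1}).
\item This order of growth is optimal, so the polyhedra game with unrestricted centers has length $\Theta(D)$ in every fixed dimension (Main theorem \ref{main2}).
\item Comparing the terms one pair at a time can require depth of order $D^{d-1}$ (Section \ref{sec:compare}).
\end{itemize}

Three limitations remain. First, the constant $C_d$ can be computed from the proof, but it grows very fast with $d$, and no practical efficiency is claimed. Second, the number of leaves is only shown to be quasi-polynomial in $D$. Third, as in \cite{Hi}, the centers are chosen chart by chart and need not lie in the singular locus. Whether a linear bound holds under Hironaka's original restriction on the centers is not settled here.

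\end{document}
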